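# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONSTRUCTIVE KUHN-TUCKER RULE

Claude

*Autonomous unpublished manuscript*

## Introduction

In Courant's penalty method [1], the products of the penalty constants with the constraint violations serve as approximate multipliers. Beltrami [2, theorem 4] made this into a proof of the Kuhn-Tucker rule. He gave each constraint its own penalty constant and let these tend to infinity at arbitrary rates. For $C^1$ inequality constraints he showed that, if some direction strictly decreases all active constraints to first order, the penalty multipliers are bounded, so that a subsequence tends to Kuhn-Tucker multipliers. Here we determine how far this regularity assumption can be weakened, when the passage to a subsequence can be avoided, and what the limit then is.

The answer is simplest when the rates are unrestricted. Let the constraints be $C^1$, and let the objective range over all $C^1$ functions having a strict local constrained minimum at $x^o$. The penalty multipliers are always bounded if and only if the constraints violated at any point near $x^o$ can be violated together, with the same signs, in the linearized system. They are always asymptotic to the multiplier of least weighted norm if and only if this can be done while the other linearized constraints remain satisfied.

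Section 2 sets up the construction, allowing any prescribed ordering of the rates. In section 3 we build objectives whose penalty multipliers follow a given sequence, which is the source of our converse statements. Section 4 characterizes boundedness for every ordering. It also shows that, for Beltrami's modified objective and Lipschitz constraint gradients, an error bound suffices as long as the largest constant grows no faster than the $3/2$ power of the smallest, and that this power is sharp. Our main result, theorem 3 of section 5, characterizes convergence of the whole sequence for every ordering and identifies the limit. Section 6 expresses the conditions through signs and active sets, and verifies them under constant rank hypotheses.

That the first sign condition gives bounded multipliers is in essence Hestenes' argument for quasinormality [3]; see also [4], [5]. The closest earlier result is due to Andreani et al. [6], [7], and is restated and extended to composite objectives in [8]. For the safeguarded augmented Lagrangian method with a single penalty constant and Lipschitz constraint gradients, they show that an error bound is the weakest condition giving bounded multipliers. The single-constant case of our theorem 1 is the analogue of that result. Convergence of the whole sequence is classical for independent gradients and, with a single constant, for convex programs that have multipliers. We know of no earlier necessary and sufficient condition for it, even with a single constant. The mere existence of multipliers under our assumptions is known; what is new concerns their construction.

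## 2. Penalty Multipliers

We minimize $f$ on $E^N$ subject to $g_j=0$ for $1\le j\le s$ and $g_j\le0$ for $s<j\le m$. Throughout, $x^o$ is a fixed feasible point near which the $g_j$ are $C^1$. Inequalities that are slack at $x^o$ play no part on a small ball and are discarded, so $g(x^o)=0$. Let $G(x)$ be the matrix with columns $\nabla g_j(x)$, and put
$$a_j=\nabla g_j(x^o),\qquad G=G(x^o),\qquad A=G^T,\qquad \omega(t)=\max_{|x-x^o|\le t}\|G(x)-G\|.$$

Let $M=\{\lambda\in E^m:\lambda_j\ge0\text{ for }j>s\}$, and let $[y]$ be the projection of $y$ on $M$. Thus $[y]_j=y_j$ for $j\le s$ and $[y]_j=y_j^+$ for $j>s$. The vector of violations is $r(x)=[g(x)]$. The letter $K$ denotes a diagonal matrix with positive entries $k_j$. Note that
$$(\lambda,y)\le(\lambda,[y])\quad\text{for }\lambda\in M,\quad\text{with equality if }\lambda=K[y]. \tag{1}$$

An objective $f$ is *admissible* if, for some closed ball $\Omega_o$ about $x^o$, the functions $f,g$ are $C^1$ near $\Omega_o$ and $x^o$ is the only minimum of $f$ among the feasible points of $\Omega_o$. Beltrami's objective $\varphi(x)+|x-x^o|^2$, where $\varphi$ is $C^1$ with a local constrained minimum at $x^o$, is an example.

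Let $K_n\to\infty$, meaning that every entry $k_{n,j}$ tends to infinity. Let $x_n$ be any minimum on $\Omega_o$ of $f_n=f+\frac12(r,K_nr)$. The *penalty multipliers* are
$$\lambda_n=K_nr(x_n).$$
Since $f_n(x_n)\le f(x^o)$, each limit point of $x_n$ is feasible and has objective value at most $f(x^o)$. Hence $x_n\to x^o$, and for large $n$
$$\nabla f(x_n)+G(x_n)\lambda_n=0. \tag{2}$$
All limit points of $\lambda_n$ therefore lie in the set of Kuhn-Tucker multipliers,
$$\Lambda=\{\lambda\in M:\nabla f(x^o)+G\lambda=0\}.$$
When $\Lambda$ is non-empty, let $\lambda(K)$ be the element that minimizes $\sum\lambda_j^2/k_j$. The optimality conditions for this convex quadratic program say that
$$\lambda(K)=K[Ah]\quad\text{for some }h\in E^N. \tag{3}$$

To describe the rates, fix a reflexive and transitive relation $\preceq$ on the indices, called the *ordering*. A sequence $K_n$ is *compatible* if $k_{n,i}=O(k_{n,j})$ whenever $i\preceq j$. A non-empty index set $S$ is an *upper set* if $i\in S$ and $i\preceq j$ imply $j\in S$. There are two extreme cases:

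* If no distinct indices are related, all sequences are compatible, as in [2], and every non-empty set is upper.
* If all indices are related, the constants have bounded ratios, and only the full index set is upper.

We call $K_n$ *graded* if every ratio $k_{n,i}/k_{n,j}$ has a limit in $[0,\infty]$. Every sequence has a graded subsequence. For a graded sequence the indices fall into classes $J_1,\dots,J_q$ of strictly increasing order of growth. Let $\tau_{n,p}$ be the constant belonging to one fixed index of $J_p$, and put
$$c_j=\lim k_{n,j}/\tau_{n,p}\in(0,\infty)\quad(j\in J_p),\qquad S_p=J_p\cup\dots\cup J_q.$$
If $K_n$ is compatible, each $S_p$ is an upper set. Compatibility, the classes and the $c_j$ are unchanged when each $K_n$ is multiplied by a positive scalar.

Write $y_S$ for the vector $y$ with its entries outside $S$ replaced by zero. We compare the two cones
$$R_S=\{\lim t_nr_S(z_n):\ z_n\to x^o,\ t_n\to\infty\},\qquad L_S=\{[Ah]_S:\ h\in E^N\}.$$
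The cone $L_S$ is a finite union of polyhedral cones, so it is closed. Taking $z_n=x^o+h/t_n$ shows that $L_S\subset R_S$.

**Definition** The set $S$ is *regular* if $R_S=L_S$. It is *weakly regular* if $w\in R_S$ and $Gw=0$ imply $w=0$.

A regular set is weakly regular, since $w=[Ah]_S$ gives $|w|^2=(Gw,h)$. For linear constraints every set is regular.

One observation will be used repeatedly. If $w=\lim t_nr_S(z_n)$ as above, we can pass to a subsequence along which $t_ng_j(z_n)\to b_j\in[-\infty,\infty)$ for $j\in S$. Then $w=[b]_S$. Since the gradients are continuous,
$$t_ng_j(z_n+u/t_n)\to b_j+(a_j,u),\qquad j\in S, \tag{4}$$
uniformly for bounded $u$. In particular $[b+Au]_S\in R_S$ for every $u$.

## 3. A Lemma Concerning Objectives

The idea of proving a constraint qualification necessary by manufacturing an objective goes back to Gould and Tolle [9]. Our objective must also control the global minima of infinitely many penalized functions.

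**Lemma 1** Let $w_1,w_2,\dots$ be non-zero elements of $R_S$ with $Gw_n=v$ for all $n$. There are an admissible $f$ with $\nabla f(x^o)=-v$ and a sequence $K_n\to\infty$ such that $\lambda_n-w_n\to0$ for every choice of the minima $x_n$. The entries of $K_n$ equal $t_n$ on $S$ and $\sigma_n$ off $S$, where $1\le\sigma_n\le\sqrt{t_n}$. In particular $K_n$ is graded, and it is compatible if $S$ is an upper set.

**Proof** Take $x^o=0$. Suppose that $t\,r_S(z)\to w\ne0$ along a sequence with $z\to0$ and $t\to\infty$. Putting $\sigma=\min(t^{1/2},|r(z)|^{-1/2})$ gives matrices $K\to\infty$ of the stated form with $Kr(z)\to w$. This permits the following choices.

Let $\beta_n=1+\max_{i\le n}|w_i|$, $c=1+2\|G\|$ and $C=|v|+c$. Put $\varepsilon_0=1$, and let $\Omega_o$ have a radius $\rho_1$ so small that $\beta_1\omega(\rho_1)\le1$. Given $\rho_n$ and $\varepsilon_{n-1}$, choose $z_n$ and $K_n$ such that $\ell_n=K_nr(z_n)$ is non-zero and
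$$|z_n|<\rho_n/4,\qquad \sigma_n>\max(n,\ \beta_n^2/\varepsilon_{n-1}),\qquad |\ell_n-w_n|\le1/n.$$
Put $\gamma_n=\frac12(\ell_n,K_n^{-1}\ell_n)>0$. Next choose $\rho_{n+1}>0$ with
$$\rho_{n+1}<|z_n|,\qquad C\rho_{n+1}<\gamma_n/2,\qquad \beta_{n+1}\omega(\rho_{n+1})\le1/(n+1).$$
Finally choose
$$0<\varepsilon_n<\min\left(\varepsilon_{n-1},\ \gamma_n/2,\ \rho_{n+1}^2,\ 1/(2n^2t_n)\right).$$

Define smooth functions $\ell:(0,\infty)\to M$ and $\theta:(0,\infty)\to(0,\infty)$ as follows, with $\ell_0=\ell_1$:

* $\ell=\ell_n$ on $[\rho_{n+1},\rho_n/2]$, and $\ell$ moves along the segment from $\ell_n$ to $\ell_{n-1}$ on $[\rho_n/2,\rho_n]$.
* $\theta=\varepsilon_n$ on $[\rho_{n+1}/2,\rho_n/4]$, and $\theta$ increases to $\varepsilon_{n-1}$ on $[\rho_n/4,\rho_n/2]$.

All transitions use rescaled copies of one smooth monotone step, and both functions are continued as constants for larger arguments. Set $f(0)=0$ and
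$$f(x)=\theta(|x|)-(\ell(|x|),g(x)).$$
By (1), $f$ is positive at feasible points other than $0$.

For $|x|\le\rho_n$ and $i\in\{n-1,n\}$ we have $|G(x)\ell_i-v|\le c/n$. Integration gives $|(\ell_i,g(x))-(v,x)|\le c|x|/n$. On the shell $\rho_{n+1}\le|x|\le\rho_n$ it follows that
$$G(x)\ell(|x|)=v+O(1/n),\qquad (\ell'(|x|),g(x))=O(1/n),\qquad |(\ell(|x|),g(x))|\le C|x|.$$
On the same shell $\theta'=O(\varepsilon_{n-1}/\rho_n)=O(\rho_n)$. Hence $f(x)\to0$ and $\nabla f(x)\to-v$ as $x\to0$. Thus $f$ is $C^1$ and admissible.

It remains to locate the minima of $f_n$. By (1),
$$f_n(z_n)=\varepsilon_n-\gamma_n<-\gamma_n/2.$$
For $|x|\ge\rho_n/2$ we have
$$f_n(x)\ge\varepsilon_{n-1}-\beta_n|r(x)|+\tfrac12\sigma_n|r(x)|^2\ge\varepsilon_{n-1}-\beta_n^2/(2\sigma_n)>0.$$
For $|x|\le\rho_{n+1}$ we have $f_n(x)\ge-C\rho_{n+1}>-\gamma_n/2$. So $x_n$ lies in the shell where $\ell=\ell_n$. There (1) and completion of the square give
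$$\varepsilon_n-\gamma_n\ge f_n(x_n)\ge\tfrac12\left(\lambda_n-\ell_n,\ K_n^{-1}(\lambda_n-\ell_n)\right)-\gamma_n.$$
Therefore $|\lambda_n-\ell_n|^2\le2t_n\varepsilon_n<1/n^2$, and $|\lambda_n-w_n|\le2/n$. ∎

## 4. Bounded Multipliers

We first identify weak regularity with a familiar property. For Lipschitz gradients this equivalence is essentially in [7]. The second half of the proof is the standard descent argument of Ioffe [10].

**Lemma 2** The set $S$ is weakly regular if and only if it has an error bound, that is, for some $\kappa$ and all $x$ near $x^o$,
$$\operatorname{dist}(x,\{r_S=0\})\le\kappa|r_S(x)|.$$
In that case, for every $\mu\in M$ supported in $S$ with $G\mu=0$, and all $x$ near $x^o$,
$$(\mu,g(x))\le\kappa\,|\mu|\,\omega(2|x-x^o|)\,|r_S(x)|. \tag{5}$$

**Proof** Assume the error bound, and let $\bar x$ be a point of $\{r_S=0\}$ nearest to $x$. Then $|x-\bar x|\le|x-x^o|$ and $(\mu,g(x))\le(\mu,g(x)-g(\bar x))$. The mean value theorem and $G\mu=0$ give (5). If $w=\lim t_nr_S(z_n)$ and $Gw=0$, then $t_n(w,g(z_n))\to|w|^2$. Thus (5) with $\mu=w$ forces $w=0$.

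Conversely, weak regularity and compactness of the unit sphere give $\delta>0$ such that $|G(z)r_S(z)|\ge2\delta|r_S(z)|$ on a closed ball about $x^o$. So the gradient of $|r_S|$ has length at least $2\delta$ wherever $r_S\ne0$ in this ball. Let $\bar x$ minimize $|r_S(z)|+\delta|z-x|$ over the ball. Then $|\bar x-x|\le|r_S(x)|/\delta$, so $\bar x$ is interior when $x$ is near $x^o$. If $r_S(\bar x)\neq0$, minimality would bound the gradient of $|r_S|$ at $\bar x$ by $\delta$. Hence $r_S(\bar x)=0$. ∎

In the next lemma, and in lemma 4, $K_n$ need not tend to infinity.

**Lemma 3** Suppose every upper set is weakly regular. Let $K_n$ be compatible, $z_n\to x^o$ and $K_nr(z_n)\to\lambda$. Then there is a vector $u$ with $\lambda_j(a_j,u)>0$ whenever $\lambda_j\ne0$. In particular $G\lambda=0$ implies $\lambda=0$.

**Proof** We may assume $K_n$ graded. If there is no such $u$, Gordan's theorem of the alternative gives $\mu\ne0$ with $G\mu=0$ and with $\mu_j\lambda_j>0$ whenever $\mu_j\ne0$. Then $\mu\in M$.

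Let $J_p$ be the lowest class that meets the support of $\mu$. This support lies in the upper set $S_p$, and $\tau_{n,p}r_{S_p}(z_n)$ is bounded. By (5),
$$\limsup\tau_{n,p}(\mu,g(z_n))\le0.$$
But $g_j(z_n)=r_j(z_n)$ on the support of $\mu$ for large $n$. The same expression therefore tends to $\sum_{j\in J_p}\mu_j\lambda_j/c_j>0$, a contradiction. ∎

**Theorem 1** The penalty multipliers are bounded for every admissible objective and every compatible $K_n\to\infty$ if and only if every upper set is weakly regular.

**Proof** Suppose the upper sets are weakly regular and $|\lambda_n|\to\infty$ along a subsequence. We may assume $\lambda_n/|\lambda_n|\to\mu$. Then $|\mu|=1$, and $G\mu=0$ by (2). This contradicts lemma 3 for the matrices $K_n/|\lambda_n|$.

If an upper set $S$ is not weakly regular, take $w\in R_S$ with $w\ne0$ and $Gw=0$. Lemma 1 with $w_n=nw$ gives unbounded multipliers. ∎

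The first half of this proof needs only that $x_n\to x^o$ and that $G(x_n)\lambda_n$ is bounded. It therefore covers approximate stationary points. It also covers the estimates $[\bar\lambda_n+K_ng(x_n)]$ of a safeguarded augmented Lagrangian method, since these differ from $K_nr(x_n)$ by a bounded amount when $\bar\lambda_n$ is bounded.

An error bound for the full system is not enough when the rates are free. For the equations $x=0$, $x^2=0$ on the line, the full system has an error bound and even constant rank, but the second equation alone is not weakly regular. With more smoothness, however, Beltrami's objective tolerates a definite spread of rates.

**Theorem 2** Suppose the $\nabla g_j$ are Lipschitz near $x^o$ and the full index set is weakly regular. Let $f=\varphi+|x-x^o|^2$, where $\varphi$ is $C^1$ with a local constrained minimum at $x^o$. If $K_n\to\infty$ and
$$\max_jk_{n,j}=O\big((\min_jk_{n,j})^{3/2}\big),$$
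then $\lambda_n$ is bounded. The exponent $3/2$ cannot be increased, even for linear $\varphi$ and quadratic constraints.

**Proof** Write $k=\min_jk_{n,j}$, and let $\bar x_n$ be a feasible point nearest to $x_n$. For large $n$ we have $f_n(x_n)\le\varphi(x^o)\le\varphi(\bar x_n)$. If $L$ is a local Lipschitz constant of $\varphi$, lemma 2 gives
$$|x_n-x^o|^2+\tfrac12k|r(x_n)|^2\le L\kappa|r(x_n)|.$$
Thus $|r(x_n)|=O(k^{-1})$ and $|x_n-x^o|=O(k^{-1/2})$.

Suppose $|\lambda_n|\to\infty$ and $\lambda_n/|\lambda_n|\to\mu$ along a subsequence. Then $G\mu=0$, and for large $n$ all terms $\mu_jg_j(x_n)$ are non-negative. By (5) their sum is $O(k^{-3/2})$. For an index with $\mu_j\ne0$ we get $|\lambda_{n,j}|=O(k_{n,j}k^{-3/2})=O(1)$, a contradiction.

For sharpness, minimize $\varphi=z-y$ on $E^3$ subject to
$$z=0,\qquad xz=0,\qquad y\le0,\qquad y-4x^2\le0.$$
The origin is a minimum, and the distance to the feasible set is at most $|z|+y^+$. Give the second constraint the constant $k'$ and the others the constant $k$, where $k\le k'=o(k^2)$. Substitute $x=\xi/\sqrt k$, $y=\eta/k$, $z=\zeta/k$. Then $k$ times the penalized objective is
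$$\Big\{\zeta+\tfrac12\zeta^2-\eta+\xi^2+\tfrac12(\eta^+)^2+\tfrac12\big((\eta-4\xi^2)^+\big)^2\Big\}+\frac{\eta^2+\zeta^2}{k}+\frac{k'}{2k^2}\xi^2\zeta^2.$$
The function in braces is coercive and is convex in $(\xi^2,\eta,\zeta)$. Its only minima are at $\xi^2=1/8$, $\eta=3/4$, $\zeta=-1$. The other terms are non-negative and tend to zero uniformly on bounded sets, so the rescaled minima approach these two points. The second penalty multiplier therefore has absolute value asymptotic to $k'k^{-3/2}/\sqrt8$. It is unbounded whenever $k'k^{-3/2}\to\infty$, however slowly. ∎

## 5. The Kuhn-Tucker Rule

We now ask for convergence of the whole sequence. Given a graded sequence $K_n$, define the *least element* of a non-empty closed convex subset of $E^m$ by successive minimization. First minimize $\sum_{j\in J_1}\lambda_j^2/c_j$, then minimize $\sum_{j\in J_2}\lambda_j^2/c_j$ among the solutions, and so on. There is at most one such element. With a single penalty constant it is the element of least norm.

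**Lemma 4** Suppose every upper set is regular. Let $K_n$ be compatible and graded, $z_n\to x^o$ and $K_nr(z_n)\to\lambda$. Fix $p$, and put $w_j=\lambda_j/c_j$ for $j\in J_p$ and $w_j=0$ otherwise. Then there is a vector $h_p$ such that, for $j\in S_p$,
$$(a_j,h_p)=w_j\ \text{ if }j\le s\text{ or }\lambda_j\ne0,\qquad (a_j,h_p)\le0\ \text{ otherwise}. \tag{6}$$
Moreover $\lambda$ is the least element of $\{\lambda'\in M:G\lambda'=G\lambda\}$.

**Proof** We have $\tau_{n,p}r_{S_p}(z_n)\to w$. If $w=0$, take $h_p=0$. Otherwise $\tau_{n,p}\to\infty$, and we form $b$ as in (4). For $j\in S_p$ we have $b_j=w_j$ if $j\le s$ or $\lambda_j\neq0$, and $b_j\le0$ otherwise.

Let $u$ be the vector of lemma 3, and let $\varepsilon>0$. By (4) and regularity there is an $h$ with
$$[Ah]_{S_p}=[b+\varepsilon Au]_{S_p}.$$
If $j\in S_p$, $j>s$ and $\lambda_j>0$, then $w_j+\varepsilon(a_j,u)>0$. Hence
$$(a_j,h)=w_j+\varepsilon(a_j,u)$$
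for all $j\in S_p$ with $j\le s$ or $\lambda_j\ne0$. For the remaining $j\in S_p$ we have $(a_j,h)\le\varepsilon|(a_j,u)|$. The right-hand sides for which a finite linear system is solvable form a closed set. Letting $\varepsilon\to0$ shows that (6) is solvable.

Now let $\lambda'\in M$ satisfy $G\lambda'=G\lambda$ and agree with $\lambda$ on $J_1,\dots,J_{p-1}$. By (6),
$$0=\sum_{j\in S_p}(\lambda_j'-\lambda_j)(a_j,h_p)\le\sum_{j\in J_p}(\lambda_j'-\lambda_j)\lambda_j/c_j.$$
It follows that
$$\sum_{j\in J_p}\frac{(\lambda_j')^2}{c_j}\ \ge\ \sum_{j\in J_p}\frac{\lambda_j^2}{c_j}+\sum_{j\in J_p}\frac{(\lambda'_j-\lambda_j)^2}{c_j}.$$
By induction on $p$, the vector $\lambda$ solves the $p$-th minimization, and every other solution agrees with it on $J_1,\dots,J_p$. ∎

**Theorem 3** Let the constraints be $C^1$ near $x^o$, and fix any ordering. The following statements are equivalent.

(a) Every upper set is regular.

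(b) For every admissible $f$ and every compatible $K_n\to\infty$, the set $\Lambda$ is non-empty and $\lambda_n-\lambda(K_n)\to0$.

(c) For every admissible $f$ and every compatible graded $K_n\to\infty$, the whole sequence $\lambda_n$ converges.

When they hold, the limit in (c) is the least element of $\Lambda$.

**Proof** Assume (a). By theorem 1 the sequence $\lambda_n$ is bounded, so $\Lambda$ is non-empty. If $K_n$ is graded, lemma 4 shows that each limit point of $\lambda_n$ is the least element of $\Lambda$. This proves (c) and the last assertion.

To prove (b), it suffices to treat graded sequences, since every subsequence has a graded subsequence. By (3),
$$\lambda(K_n)=K_n[Ah_n]=(d_nK_n)[A(h_n/d_n)],\qquad d_n=n(1+|h_n|),$$
and $h_n/d_n\to0$. We may therefore apply lemmas 3 and 4 to the linear constraint functions $A(x-x^o)$, for which every set is regular. Since $G\lambda(K_n)$ is constant, lemma 3 shows, as in theorem 1, that $\lambda(K_n)$ is bounded. By lemma 4 it too tends to the least element of $\Lambda$. This proves (b).

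Now suppose some upper set $S$ is not regular, and take $w\in R_S\setminus L_S$. Then $w\ne0$. If $Gw=0$, put $w'=2w$. Otherwise let $w'$ be the vector of least norm among those in $M$ that are supported in $S$ and satisfy $Gw'=Gw$. By (3) for the subsystem $S$, this vector lies in $L_S$. In either case $w'$ is a non-zero element of $R_S$, different from $w$, with $Gw'=Gw$.

Apply lemma 1 to the sequence $w,w',w,w',\dots$. The resulting $K_n$ is compatible and graded, and $\lambda_n$ has two limit points, so (c) fails. The entries of $K_n$ are equal on $S$, so (3) gives $\lambda(K_n)_S\in L_S$. Since $L_S$ is closed and does not contain $w$, (b) fails as well. ∎

In particular, with a single penalty constant, the multipliers converge for all admissible objectives and all sequences of constants if and only if the full index set is regular. They then converge to the multiplier of least norm. For linear equations, the boundedness of $\lambda(K)$ over all $K$, obtained in the course of the proof, is a known property of weighted least squares [11].

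The converses in theorems 1 and 3 refer to the class of all admissible objectives. We do not claim that the conditions are necessary within the smaller class $\varphi+|x-x^o|^2$. Statement (b) can fail in that class too, even under Beltrami's regularity assumption. Delete $z$ and the two equations from the example of section 4, leaving $y\le0$ and $y-4x^2\le0$ with $\varphi=-y$. The calculation made there gives $\lambda_n\to(3/4,1/4)$, whereas the multiplier of least norm is $(1/2,1/2)$.

## 6. The Regularity Assumptions

It remains to put the conditions in forms that can be checked. We begin with unrestricted rates, where only signs matter.

**Theorem 4**

(i) Every non-empty index set is weakly regular if and only if, for each $x$ near $x^o$, there is an $h$ with $r_j(x)(a_j,h)>0$ whenever $r_j(x)\ne0$.

(ii) Every non-empty index set is regular if and only if, for each $x$ near $x^o$, there is an $h$ with $\operatorname{sgn}[Ah]_j=\operatorname{sgn}r_j(x)$ for all $j$.

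By Gordan's theorem the condition in (i) is quasinormality. For inequalities it is Beltrami's assumption, imposed only on sets of constraints that are violated simultaneously.

**Proof** We first prove necessity of both sign conditions. There are finitely many sign vectors, so it suffices to consider $z_n\to x^o$ with $\operatorname{sgn}r(z_n)$ equal to a fixed vector $\lambda\ne0$. On the support of $\lambda$ put $k_{n,j}=1/|r_j(z_n)|$. Let every other constant be $n$ times the largest of these, and pass to a graded subsequence. Then $K_nr(z_n)=\lambda$, and lemma 3 gives the vector required in (i).

For (ii), take the vectors $h_p$ of lemma 4 and put $h=\sum_p\varepsilon^ph_p$. If $j\in J_p$ and $\lambda_j\neq0$, then (6) gives
$$(a_j,h)=\varepsilon^p\lambda_j/c_j+O(\varepsilon^{p+1}),$$
which has the correct sign for small $\varepsilon>0$. An index with $\lambda_j=0$ lies in the highest class, hence in every $S_p$, and (6) gives $[Ah]_j=0$.

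Next we prove sufficiency. For (i), let $0\ne w=\lim t_nr_S(z_n)$. For large $n$, the vector $h$ belonging to $z_n$ satisfies $(Gw,h)>0$, so $Gw\neq0$.

For (ii), suppose $w\in R_S\setminus L_S$, and form $b$ as in (4). Let $Z=\{j\in S:j>s,\ w_j=0\}$. The system
$$(a_j,h)=w_j\quad(j\in S\setminus Z),\qquad (a_j,h)\le0\quad(j\in Z)$$
has no solution. By Farkas' lemma there is a vector $\alpha$, supported in $S$, with
$$G\alpha=0,\qquad \alpha_j\le0\ \ (j\in Z),\qquad (\alpha,w)>0. \tag{7}$$
Every non-zero vector of a subspace is a sum of non-zero vectors of that subspace which have minimal support and agree with it in sign on their supports [12]. We may therefore assume that the support $T$ of $\alpha$ is minimal in the null space of $G$.

Up to a factor, $\alpha$ is then the only linear relation among the $a_j$, $j\in T$. Consequently there is a $u$ with
$$w_j+(a_j,u)=c\alpha_j\quad(j\in T),\qquad c=(\alpha,w)/|\alpha|^2>0.$$
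Recall that $b_j=w_j$ on $S\setminus Z$ and $b_j\le w_j$ on $Z$. By (4), $g_j(z_n+u/t_n)$ has the sign of $\alpha_j$ for all $j\in T$ when $n$ is large.

Let $h$ be the vector that the sign condition assigns to such a point. Then $\alpha_j(a_j,h)\ge0$ for all $j\in T$, with strict inequality if $j\le s$ or $\alpha_j>0$. At least one such index exists, because $(\alpha,w)>0$. Thus $(G\alpha,h)>0$, contradicting (7). ∎

The next theorem says exactly what must be added to Beltrami's assumption to dispense with subsequences when there is a single penalty constant.

**Theorem 5** Let $s=0$, and suppose $(a_j,h)<0$ for some $h$ and all $j$. The full index set is regular if and only if, for each feasible $x$ near $x^o$, there is a vector $e$ with
$$(a_j,e)=0\ \text{ when }g_j(x)=0,\qquad (a_j,e)<0\ \text{ when }g_j(x)<0. \tag{8}$$

**Proof** Assume regularity, and let feasible points $z_n\to x^o$ have a common active set $T$. Choose $t_n\to\infty$ so fast that $t_ng_j(z_n)\to-\infty$ for $j\notin T$. By (4) with $u=-h$ and regularity, there is a $d$ with $(a_j,d)=-(a_j,h)$ on $T$ and $(a_j,d)\le0$ off $T$. Then $e=d+h$ satisfies (8). Since there are finitely many active sets, this proves necessity.

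Conversely, let $w=\lim t_nr(z_n)$ be non-zero, and form $b$ as in (4). Let $D=\{j:b_j>-\infty\}$, let $V$ be the span of the $a_j$ with $j\in D$, and let $h'$ be the projection of $h$ on $V$. The polyhedron
$$Q=\{u\in V:\ b_j+(a_j,u)\le0\text{ for }j\in D\}$$
contains large multiples of $h'$ and contains no line. It therefore has a vertex $u^*$. The vectors $v\in V$ for which $u^*$ is the only maximum of $(v,u)$ on $Q$ include a non-empty open subset of $V$. Choose such a $v$ lying in no proper subspace of $V$ spanned by some of the $a_j$.

Let $u_n$ maximize $(v,u)$ over those $u\in V$ for which $|u-u^*|\le1$ and $z_n+u/t_n$ is feasible. By (4), for each small $\varepsilon>0$ the point $u^*+\varepsilon h'$ is allowed when $n$ is large. Also every limit point of $u_n$ lies in $Q$. Hence $u_n\to u^*$.

Along a subsequence the points $z_n+u_n/t_n$ have a common active set $T\subset D$. The gradients of these active constraints have scalar products with $h'$ that are negative and bounded away from zero. The Kuhn-Tucker rule on $V$ [2, theorem 4] therefore expresses $v$ as a non-negative combination of their projections on $V$, with bounded coefficients. In the limit $v$ lies in the span of the $a_j$, $j\in T$. By the choice of $v$, this span is $V$.

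The vector $e$ given by (8) is thus orthogonal to $V$, which forces $T=D$. It follows that $b_j=-(a_j,u^*)$ for $j\in D$. Hence $w=[A(ce-u^*)]$ for large $c$, and the full index set is regular. ∎

For the constraints $y\le0$, $y-4x^2\le0$, condition (8) fails at every point $(x,0)$ with $x\ne0$. By theorem 3 there are an admissible objective and a sequence of single penalty constants whose multipliers do not converge, although Beltrami's assumption holds.

Finally we turn to rank conditions.

**Theorem 6** Suppose that the gradients $\nabla g_j(x)$, $j\in T$, have constant rank near $x^o$ for every $T\subset S$ containing all the equations of $S$. Then $S$ is regular. If $S$ consists of equations only, it is regular if and only if it has an error bound.

**Proof** Suppose $w=\lim t_nr_S(z_n)$ is not in $L_S$, and take $Z$ and $\alpha$ as in (7). Let $T$ consist of the support of $\alpha$ and the equations of $S$. By the rank theorem, $g_T$ maps a neighborhood of $x^o$ into a $C^1$ manifold whose tangent space at $0$ is orthogonal to $\alpha$. Hence
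$$(\alpha,g(z_n))=o(|g_T(z_n)|).$$
On the other hand, put $\Delta_n=t_n\sum_{j\in Z}|\alpha_j|\max(-g_j(z_n),0)$. Then
$$t_n(\alpha,g(z_n))=(\alpha,w)+\Delta_n+o(1),\qquad t_n|g_T(z_n)|=O(1+\Delta_n).$$
Since $(\alpha,w)>0$, these estimates are incompatible.

If $S$ consists of equations and has an error bound, (5) applies with $\mu=\alpha$ and gives $(\alpha,w)\le0$, again contradicting (7). The converse follows from lemma 2. ∎

Thus the conclusions of theorem 3 hold for arbitrary rates under Janin's constant rank condition [13], which concerns all subfamilies of the active gradients. They hold for constants with bounded ratios under the relaxed condition of [14], and in particular for equations of constant rank. For inequalities, constant rank of the full Jacobian alone does not suffice, contrary to [2, theorem 5], and it is known not to be a constraint qualification [15]. For example, the constraints $x\le0$, $y\le0$, $y^2-x\le0$ have rank two everywhere and admit only the origin, where $f=y$ has no multipliers.

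Neither constant rank nor Beltrami's assumption is necessary. The pair $y\le0$, $-y(1+x)\le0$ satisfies neither at the origin, but near that point its signs are those of its linearization. By theorems 3 and 4, $\lambda_n-\lambda(K_n)\to0$ for every admissible objective and every sequence $K_n\to\infty$.
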